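# Releasing projection for minimization problems: convergence in every Hadamard space, and a converse for Busemann spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang gave an implicit and an explicit algorithm for the minimum-norm common solution of a fixed point problem and a generalized equilibrium problem in a Hilbert space. We express the problem and the algorithms through distances and geodesics. Under the corresponding hypotheses on the data, including the existence of a common solution, both algorithms converge strongly in every Hadamard space. The control sequence of the explicit algorithm need only satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Neither compactness nor the convex hull finite property is assumed: we prove that a bifunction satisfying the four usual conditions has an everywhere defined resolvent in every Hadamard space. Conversely, a complete Busemann space in which this metric form of the explicit algorithm always converges to a nearest solution is a Hadamard space.

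**MSC:** 47H09; 47J25; 53C23; 65J15

**Keywords:** minimization; equilibrium problem; nonexpansive mapping; resolvent; Hadamard space; Busemann space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a geodesic metric space $X$, and let $o\in X$. This paper concerns the problem of finding $x^*\in\Gamma:=\operatorname{Fix}(S)\cap EP$ with

$$d(o,x^*)=\min_{x\in\Gamma}d(o,x). \tag{1.1}$$

Here $S:C\to C$ is nonexpansive, and $EP$ consists of the points $z\in C$ such that

$$F(z,y)+\tfrac12d^2(Rz,y)-\tfrac12d^2(Rz,z)\ge0,\quad\forall y\in C, \tag{1.2}$$

where $F:C\times C\to\mathbb R$ is a monotone bifunction and $R:C\to X$ is nonexpansive. Two reasons lead to this formulation.

**Reason 1** It contains the problem of Yao, Liou and Kang [1]. In a Hilbert space, a mapping $A:C\to X$ is $\alpha$-inverse strongly monotone exactly when $R=I-2\alpha A$ is nonexpansive. Take this $R$ and $F=2\alpha F_0$, where $F_0$ satisfies conditions (H1)-(H4) of Section 2. Then the left side of (1.2) equals $2\alpha[F_0(z,y)+\langle Az,y-z\rangle]+\frac12\|y-z\|^2$. Replacing $y$ by $z+t(y-z)$ and letting $t\downarrow0$ shows that (1.2) is equivalent to

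$$F_0(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$

For $o=0$, problem (1.1) is therefore the minimum-norm problem of [1]. It covers constrained least squares and the monotone equilibrium models of Blum and Oettli [2].

**Reason 2** The formulation needs no linear structure, so it makes sense in Hadamard spaces [3]. These include Hilbert spaces, the Hilbert ball, Hadamard manifolds, metric trees, and spaces of square integrable maps into any of them. In general they are neither linear nor locally compact. In such a space, (1.2) is the equilibrium problem for $F$ when $R=I$. When $F=0$, it is a variational inequality of the kind studied by Khatibzadeh and Ranjbar [4].

We turn to the earlier work. In Hilbert spaces, resolvent methods for equilibrium problems were developed by Combettes and Hirstoaga [5], and for (1.3) by Takahashi and Takahashi [6]. Strong convergence is usually obtained from Halpern's anchor [7] or Moudafi's viscosity term [8]. Yao and Liou [9] solved the minimum-norm problem with an additional projection onto $C$. In [1] that projection was released by moving a contraction $f$ inside the resolvent:

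$$\begin{cases}F_0(u_n,y)+\frac1r\langle y-u_n,\;u_n-(\beta_nf+(1-\beta_n)I-rA)x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\mu Sx_n+(1-\mu)u_n.\end{cases} \tag{1.4}$$

Theorem 3.5 of [1] gives strong convergence when $\Gamma\ne\emptyset$, $0<r<2\alpha$, $0<\mu<1$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\beta_{n+1}/\beta_n\to1$. Theorem 3.3 of [1] treats the implicit version. In linear spaces there are known ways to remove variation conditions from averaged schemes; see Suzuki [10] and Zhang and Wang [11]. We claim no novelty for that step in the Hilbert case.

In Hadamard spaces, anchored and viscosity methods for nonexpansive mappings were studied by Kirk [12], Saejung [13], Wangkeeree and Preechasilp [14], and, in the wider class of hyperbolic spaces, Kohlenbach and Pinto [15]. Equilibrium problems on Hadamard manifolds were considered by Colao *et al.* [16]. Kimura and Kishi [17] defined the resolvent $T_\lambda x$ as the point $z\in C$ satisfying

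$$\lambda F(z,y)+\tfrac12d^2(x,y)-\tfrac12d^2(x,z)\ge0,\quad\forall y\in C. \tag{1.5}$$

They proved that it exists if the Hadamard space has the *convex hull finite property*: every continuous self-mapping of the closed convex hull of a finite set has a fixed point. Khatibzadeh and Mohebbi [18] proved convergence of proximal and Halpern-type methods in Hadamard spaces, and established the solvability of the subproblems in several special cases.

**Remark 1.1** There are two obstacles to extending [1] to all Hadamard spaces.

First, to our knowledge, the existence of the resolvent under (H1)-(H4) has been available only with extra assumptions such as the one in [17].

Second, the Hilbert space proofs use the fact that a forward-backward step moves every non-solution strictly closer to every solution. This already fails in a tree (Example 3.5). Compositions are delicate in this setting. A composition of two firmly nonexpansive mappings is asymptotically regular if it has a fixed point [19], whereas a composition of three projections need not be [20].

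Let $\lambda,\mu\in(0,1)$, let $f:C\to X$ be a contraction, and let $\oplus$ denote geodesic convex combination. We study the implicit algorithm

$$\begin{cases}w_t=\lambda Rx_t\oplus(1-\lambda)\bigl[tf(x_t)\oplus(1-t)x_t\bigr],\\ x_t=\mu Sx_t\oplus(1-\mu)T_\lambda w_t,\qquad t\in(0,1),\end{cases} \tag{1.6}$$

and the explicit algorithm

$$\begin{cases}w_n=\lambda Rx_n\oplus(1-\lambda)\bigl[\alpha_nf(x_n)\oplus(1-\alpha_n)x_n\bigr],\\ x_{n+1}=\mu Sx_n\oplus(1-\mu)T_\lambda w_n,\qquad n\ge0.\end{cases} \tag{1.7}$$

In a Hilbert space, (1.7) is exactly (1.4) with $r=2\alpha\lambda$ and $\beta_n=(1-\lambda)\alpha_n$. As in [1], the resolvent is the only subproblem and no further projection is used. (For $F=0$ the resolvent is itself the projection onto $C$.)

Assuming (H1)-(H4), we prove the following.

- The resolvent exists in every Hadamard space (Theorem 3.1).
- If $\Gamma\neq\emptyset$, both algorithms converge strongly in every Hadamard space (Theorems 3.3 and 3.7). For (1.7) we need only $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and both conditions are necessary. For $f\equiv o$ the limit solves (1.1).
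- Among complete Busemann spaces, a class containing all Banach spaces, the convergence theorem for (1.7) holds only in Hadamard spaces (Theorem 3.10). It also fails in arbitrarily small spherical caps (Remark 3.11).

## 2 Preliminaries

By a *Busemann space* we mean a metric space in which a constant speed geodesic $t\mapsto(1-t)x\oplus ty$, $t\in[0,1]$, from $x$ to $y$ is selected for every pair $x,y$. We require that reversals and subarcs of selected geodesics are selected, and that

$$d\bigl((1-t)x\oplus ty,\;(1-t)x'\oplus ty'\bigr)\le(1-t)d(x,x')+td(y,y'). \tag{2.1}$$

This is slightly wider than the usual definition, so as to include every normed space with its line segments. Below, "geodesic" means selected geodesic, and convexity refers to these geodesics. By (2.1), the functions $d(a,\cdot)$ and $d^2(a,\cdot)$ are convex.

A *Hadamard space*, or complete CAT(0) space, is a complete Busemann space in which

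$$d^2\bigl(a,(1-t)x\oplus ty\bigr)\le(1-t)d^2(a,x)+td^2(a,y)-t(1-t)d^2(x,y). \tag{2.2}$$

We use the notation of Berg and Nikolaev [21],

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\bigl[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\bigr].$$

In a Hilbert space this number is $\langle b-a,y-x\rangle$.

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. Strong convergence means convergence in the metric. The conditions on $F:C\times C\to\mathbb R$ are those of [1], read along geodesics:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F((1-t)x\oplus tz,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

Each is required for all $x,y,z\in C$. The first four lemmas below are known.

**Lemma 2.1** ([3, 21]) *Let $C$ be a nonempty closed convex subset of a Hadamard space $X$.*

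(i) *$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)\,d(x,y)$ for all $a,b,x,y\in X$.*

(ii) *Let $g:C\to\mathbb R$ be lower semicontinuous and strongly convex, in the sense that*
$$g((1-t)x\oplus ty)\le(1-t)g(x)+tg(y)-\tfrac12t(1-t)d^2(x,y).$$
*Then $g$ has a unique minimizer $z$, and $g(y)\ge g(z)+\frac12d^2(y,z)$ for all $y\in C$.*

(iii) *The nearest point projection $P_C:X\to C$ is well defined and nonexpansive. A point $z\in C$ equals $P_Cx$ if and only if $\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0$ for all $y\in C$.*

(iv) *The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex.*

**Lemma 2.2** (*cf.* [13]) *Let $C$ and $X$ be as in Lemma 2.1, and let $W:C\to C$ be nonexpansive with $\operatorname{Fix}(W)\ne\emptyset$. Let $a\in X$ and $p=P_{\operatorname{Fix}(W)}a$. If $\{x_n\}\subset C$ is bounded and $d(x_n,Wx_n)\to0$, then*

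$$\limsup_{n\to\infty}\bigl[d^2(a,p)+d^2(p,x_n)-d^2(a,x_n)\bigr]\le0.$$

*Proof* The mapping $Q=WP_C:X\to X$ is nonexpansive and has the same fixed points as $W$. By Kirk's theorem ([12]; see also [13]), the points defined by $z_s=sa\oplus(1-s)Qz_s$, $0<s<1$, converge to $p$ as $s\downarrow0$. Since $d(a,z_s)=(1-s)d(a,Qz_s)$, inequality (2.2) gives

$$d^2(z_s,x_n)\le sd^2(a,x_n)+(1-s)\bigl[d(z_s,x_n)+d(Wx_n,x_n)\bigr]^2-sd^2(a,z_s).$$

Hence $\limsup_n[d^2(a,z_s)+d^2(z_s,x_n)-d^2(a,x_n)]\le0$ for each $s$. Now let $s\downarrow0$. □

A *Banach limit* is a positive, shift invariant linear functional $\operatorname{LIM}$ on $\ell^\infty$ that extends the ordinary limit.

**Lemma 2.3** ([22]) *Let $\{s_n\}$ be a bounded real sequence. If $\operatorname{LIM}s_n\le0$ for every Banach limit and $\limsup_n(s_{n+1}-s_n)\le0$, then $\limsup_ns_n\le0$.*

**Lemma 2.4** ([23]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup_n\delta_n\le0$. Then $a_n\to0$.*

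We also need the first variation of the distance. For points $x,y,a$ of a Busemann space, write $y_\varepsilon=(1-\varepsilon)x\oplus\varepsilon y$ and put

$$\delta_x(a;y)=\lim_{\varepsilon\downarrow0}\frac{d(a,y_\varepsilon)-d(a,x)}{\varepsilon},\qquad D_x(a;y)=d(a,x)\,\delta_x(a;y).$$

The limit exists and is finite because $\varepsilon\mapsto d(a,y_\varepsilon)$ is convex and Lipschitz. The number $D_x(a;y)$ is the right derivative of $\frac12d^2(a,y_\varepsilon)$ at $\varepsilon=0$.

**Lemma 2.5** *In a Busemann space, for $\varepsilon,\theta\in(0,1]$:*

(i) *$\frac12d^2(a,y_\varepsilon)-\frac12d^2(a,x)\ge\varepsilon D_x(a;y)$;*

(ii) *$|D_x(a;y)-D_x(a;y')|\le d(a,x)\,d(y,y')$;*

(iii) *$D_x((1-\theta)x\oplus\theta a;\,y)=\theta D_x(a;y)$.*

*Proof* Part (i) follows from convexity, and (ii) from $d(y_\varepsilon,y'_\varepsilon)\le\varepsilon d(y,y')$.

For (iii), put $a_\theta=(1-\theta)x\oplus\theta a$. The triangle inequality gives
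$$d(a,y_\varepsilon)-d(a,x)\le d(a_\theta,y_\varepsilon)-d(a_\theta,x),$$
so $\delta_x(a;y)\le\delta_x(a_\theta;y)$. On the other hand, (2.1) gives
$$d(a_\theta,y_{\theta\varepsilon})-d(a_\theta,x)\le\theta\bigl[d(a,y_\varepsilon)-d(a,x)\bigr],$$
which yields the reverse inequality. Since $d(a_\theta,x)=\theta d(a,x)$, (iii) follows. □

## 3 Main results

Before studying (1.6) and (1.7), we must show that their subproblem is solvable. The proof avoids topological fixed point theorems. It separates convex sets of function values, as in Fan's minimax theorem [24], and uses monotonicity in the manner of Minty [25]. Strong convexity takes the place of compactness.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, let $F$ satisfy* (H1)-(H4)*, and let $\lambda>0$. For each $x\in X$, exactly one point $z=T_\lambda x\in C$ satisfies* (1.5)*. Moreover, if $z=T_\lambda x$ and $z'=T_\lambda x'$, then*

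$$d^2(z,z')\le\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle. \tag{3.1}$$

*In particular, $T_\lambda$ is nonexpansive.*

*Proof* Fix $x$ and set
$$G(y,z)=\lambda F(y,z)+\tfrac12d^2(x,z)-\tfrac12d^2(x,y).$$
Then $G$ satisfies (H1)-(H4), and $G(y,\cdot)$ is strongly convex by (2.2). For a nonempty finite set $E=\{y_1,\dots,y_k\}\subset C$, the function $g_E=\max_iG(y_i,\cdot)$ is lower semicontinuous and strongly convex. Let $z_E$ be its minimizer and $m_E$ its minimum.

We claim that $m_E\le0$. Consider

$$K=\{\xi\in\mathbb R^k:\text{ there is }z\in C\text{ with }\xi_i\ge G(y_i,z)\text{ for all }i\}.$$

If $z$ and $z'$ correspond to $\xi$ and $\xi'$, then $(1-t)z\oplus tz'$ corresponds to $(1-t)\xi+t\xi'$. So $K$ is convex. It is disjoint from the open convex set $(-\infty,m_E)^k$, and hence a nonzero vector $\theta$ separates the two sets. The second set is unbounded below in each coordinate, so we may take $\theta_i\ge0$ and $\sum_i\theta_i=1$. Then

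$$\sum_i\theta_iG(y_i,z)\ge m_E,\quad\forall z\in C.$$

Take $z=y_j$, multiply by $\theta_j$ and sum over $j$. By (H2),

$$m_E\le\sum_{i,j}\theta_i\theta_jG(y_i,y_j)\le0,$$

as claimed.

Thus $m=\sup_Em_E$ is finite. For $E\subset E'$, Lemma 2.1(ii) gives

$$m_E+\tfrac12d^2(z_E,z_{E'})\le g_E(z_{E'})\le m_{E'}\le m.$$

Therefore the net $\{z_E\}$, directed by inclusion, is Cauchy. Let $z\in C$ be its limit. For each $y\in C$, the closed set $\{G(y,\cdot)\le0\}$ contains $z_E$ whenever $y\in E$. Hence $G(y,z)\le0$ for all $y\in C$.

Given $y\in C$, put $y_t=(1-t)z\oplus ty$. Then

$$0=G(y_t,y_t)\le(1-t)G(y_t,z)+tG(y_t,y)\le tG(y_t,y).$$

Dividing by $t$ and using (H3), we obtain $G(z,y)\ge0$. This is (1.5).

Any solution $z$ of (1.5) minimizes $G(z,\cdot)$. So Lemma 2.1(ii) improves (1.5) to

$$\lambda F(z,y)+\tfrac12d^2(x,y)-\tfrac12d^2(x,z)\ge\tfrac12d^2(z,y),\quad\forall y\in C.$$

Let $z'$ be a solution belonging to $x'$. Put $y=z'$ here, put $y=z$ in the corresponding inequality for $z'$, and add. By (H2) we obtain (3.1). Taking $x'=x$ gives uniqueness, and Lemma 2.1(i) gives nonexpansiveness. □

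From here through Theorem 3.7, the standing assumptions are:

1. $C$ is a nonempty closed convex subset of a Hadamard space $X$;
2. $S:C\to C$ and $R:C\to X$ are nonexpansive, and $f:C\to X$ is a $\rho$-contraction;
3. $F$ satisfies (H1)-(H4), and $\lambda,\mu\in(0,1)$;
4. $\Gamma=\operatorname{Fix}(S)\cap EP\ne\emptyset$.

Put $\kappa=(1-\lambda)(1-\mu)$. For $t\in[0,1]$, define self-mappings of $C$ by

$$U_tx=T_\lambda\bigl(\lambda Rx\oplus(1-\lambda)[tf(x)\oplus(1-t)x]\bigr),\qquad W_tx=\mu Sx\oplus(1-\mu)U_tx.$$

Write $U=U_0$ and $W=W_0$. Thus $U=T_\lambda V$, where $Vx=\lambda Rx\oplus(1-\lambda)x$. Theorem 3.1 and repeated use of (2.1) give

$$d(W_tx,W_ty)\le[1-\kappa(1-\rho)t]\,d(x,y), \tag{3.2}$$

$$d(U_tx,Ux)\le(1-\lambda)t\,d(f(x),x),\qquad d(W_tx,Wx)\le\kappa t\,d(f(x),x). \tag{3.3}$$

For $t>0$, the mapping $W_t$ is a contraction. Its fixed point is the unique solution $x_t$ of (1.6).

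**Proposition 3.2**

(i) *$U$ is nonexpansive and $\operatorname{Fix}(U)=EP$. In particular, $EP$ is closed and convex. This part does not require $\Gamma\ne\emptyset$.*

(ii) *There is a unique $p$ such that*

$$p\in\Gamma,\qquad\langle\overrightarrow{f(p)p},\overrightarrow{py}\rangle\ge0,\quad\forall y\in\Gamma. \tag{3.4}$$

(iii) *Put $\Theta(x)=d^2(f(p),p)+d^2(p,x)-d^2(f(p),x)$. For $x\in C$ and $t\in[0,1]$,*

$$d(W_tx,p)\le[1-\kappa(1-\rho)t]\,d(x,p)+\kappa t\,d(f(p),p), \tag{3.5}$$

$$\begin{aligned}d^2(W_tx,p)\le{}&[1-2\kappa(1-\rho)t]\,d^2(x,p)+\kappa t\bigl[\Theta(x)+td^2(f(x),x)\bigr]\\&-\mu(1-\mu)d^2(Sx,U_tx).\end{aligned} \tag{3.6}$$

(iv) *$\operatorname{Fix}(W)=\Gamma$.*

*Proof* (i) Both $V$ and $T_\lambda$ are nonexpansive. For $z,y\in C$, let

$$F'(z;y)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}F\bigl(z,(1-\varepsilon)z\oplus\varepsilon y\bigr)\in[-\infty,\infty).$$

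For $\sigma>0$ and $a\in X$, the equality $z=T_\sigma a$ says that $z$ minimizes the convex function $\sigma F(z,\cdot)+\frac12d^2(a,\cdot)$ on $C$. This is equivalent to

$$\sigma F'(z;y)+D_z(a;y)\ge0,\quad\forall y\in C.$$

By Lemma 2.5(iii), $D_z(Vz;y)=\lambda D_z(Rz;y)$. Hence $z=T_\lambda Vz$ if and only if $z=T_1Rz$, and the latter equality is (1.2). Lemma 2.1(iv) shows that $EP$ is closed and convex.

(ii) The set $\Gamma$ is closed and convex. By Lemma 2.1(iii), (3.4) says that $p$ is the fixed point of the contraction $P_\Gamma f:\Gamma\to\Gamma$.

(iii) Since $Wp=p$, inequality (3.5) follows from (3.2) and (3.3).

Put $v=tf(x)\oplus(1-t)x$. As $p=T_\lambda Vp$, we have $d(U_tx,p)\le\lambda d(x,p)+(1-\lambda)d(v,p)$. Squaring, and applying (2.2) to $W_tx$, we get

$$d^2(W_tx,p)\le(1-\kappa)d^2(x,p)+\kappa d^2(v,p)-\mu(1-\mu)d^2(Sx,U_tx).$$

Again by (2.2),

$$d^2(v,p)\le(1-t)d^2(x,p)+t\bigl[d^2(f(x),p)-d^2(f(x),x)\bigr]+t^2d^2(f(x),x).$$

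Lemma 2.1(i) gives $\langle\overrightarrow{f(x)f(p)},\overrightarrow{xp}\rangle\le\rho d^2(x,p)$, which can be written as

$$d^2(f(x),p)-d^2(f(x),x)\le\Theta(x)+(2\rho-1)d^2(x,p).$$

These three inequalities give (3.6).

(iv) Clearly $\Gamma\subset\operatorname{Fix}(W)$. If $Wx=x$, then (3.6) with $t=0$ gives $Sx=Ux$. Both points then equal $Wx=x$, so $x\in\Gamma$. □

We can now treat the implicit algorithm.

**Theorem 3.3** *Under the standing assumptions, the net $\{x_t\}$ defined by* (1.6) *converges strongly, as $t\downarrow0$, to the solution $p$ of* (3.4)*. If $f\equiv o$, then $p$ is the solution of* (1.1)*.*

*Proof* By (3.5), $d(x_t,p)\le d(f(p),p)/(1-\rho)$. So $\{x_t\}$ and $\{f(x_t)\}$ are bounded, and (3.3) gives $d(x_t,Wx_t)\to0$. From (3.6),

$$2(1-\rho)d^2(x_t,p)\le\Theta(x_t)+td^2(f(x_t),x_t).$$

We have $p=P_{\operatorname{Fix}(W)}f(p)$. Hence Lemma 2.2 gives $\limsup_n\Theta(x_{t_n})\le0$ for every sequence $t_n\to0$. Therefore $x_t\to p$. If $f\equiv o$, then $p=P_\Gamma o$. □

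We pass to the explicit algorithm.

**Algorithm 3.4** Choose $x_0\in C$ and $\{\alpha_n\}\subset[0,1]$. Define $\{x_n\}$ by (1.7), that is, $x_{n+1}=W_{\alpha_n}x_n$.

The main task is to prove $d(x_n,Wx_n)\to0$ with no condition on the variation of $\{\alpha_n\}$. In a Hilbert space one can use the estimate $d^2(Ux,q)\le d^2(x,q)-c\,d^2(x,Ux)$, which holds for $q\in EP$ with some $c>0$. No such estimate holds here.

**Example 3.5** Let $X=C$ consist of three half-lines $L_0,L_1,L_2$ glued at a point $q$. Let $R$ move each point a distance $1$ toward the end of $L_0$. This mapping is nonexpansive. Let $g=-d(q,\cdot)$ on $L_2$ and $g=d(q,\cdot)$ elsewhere, and put $F(x,y)=g(y)-g(x)$. The function $g$ is convex, and $T_\lambda$ moves each point a distance $\lambda$ toward the end of $L_2$. In particular, $Uq=q$.

Take $x\in L_1$ with $d(x,q)=\lambda$. Then $Vx=q$ and $Ux\in L_2$. Thus $d(Ux,q)=d(x,q)$, although $d(x,Ux)=2\lambda$.

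We use instead an inequality between unsquared distances. It shows that $U$ is generalized nonexpansive in the sense of Goebel, Kirk and Shimi [26]. The connection between conditions of this type and asymptotic regularity is classical; see Bae [27].

**Proposition 3.6** *For all $x,y\in C$,*

$$(2-\lambda)\,d(Ux,Uy)\le(1-\lambda)\bigl[d(x,Uy)+d(Ux,y)\bigr]+\lambda\,d(x,y). \tag{3.7}$$

*Proof* Put $\omega=d(Vx,Vy)$ and $e=d(Ux,Uy)$, so that $e\le\omega$. We may assume $\omega>0$. Define

$$\varphi(z)=\frac{d^2(Vx,z)-d^2(Vy,z)}{2\omega},\quad z\in X.$$

Then $\langle\overrightarrow{VxVy},\overrightarrow{zz'}\rangle=\omega[\varphi(z')-\varphi(z)]$. By Lemma 2.1(i), $\varphi$ is $1$-Lipschitz.

Since $\lambda(1-\lambda)d^2(x,Rx)=(1-\lambda)d^2(Vx,x)+\lambda d^2(Vx,Rx)$, inequality (2.2) gives

$$\omega^2\le(1-\lambda)\bigl[d^2(Vy,x)-d^2(Vx,x)\bigr]+\lambda\bigl[d^2(Vy,Rx)-d^2(Vx,Rx)\bigr].$$

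Add the same inequality with $x$ and $y$ interchanged, and divide by $2\omega$. We obtain

$$\begin{aligned}\omega&\le(1-\lambda)[\varphi(y)-\varphi(x)]+\lambda[\varphi(Ry)-\varphi(Rx)]\\&\le(1-\lambda)[\varphi(y)-\varphi(x)]+\lambda d(x,y).\end{aligned} \tag{3.8}$$

Next, (3.1) applied to $Vx$ and $Vy$ gives

$$\varphi(Uy)-\varphi(Ux)\ge e^2/\omega\ge2e-\omega. \tag{3.9}$$

Because $\varphi$ is $1$-Lipschitz,

$$d(x,Uy)+d(Ux,y)\ge[\varphi(y)-\varphi(x)]+[\varphi(Uy)-\varphi(Ux)].$$

By (3.8) and (3.9), the right side of (3.7) is therefore at least

$$\omega+(1-\lambda)(2e-\omega)=\lambda\omega+2(1-\lambda)e\ge(2-\lambda)e.\qquad\square$$

**Theorem 3.7** *Let the standing assumptions hold, and suppose that*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty. \tag{3.10}$$

*Then the sequence $\{x_n\}$ of Algorithm 3.4 converges strongly to the solution $p$ of* (3.4)*. If $f\equiv o$, it converges strongly to the solution of* (1.1)*.*

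*Proof* By (3.5) and induction,

$$d(x_n,p)\le\max\Bigl\{d(x_0,p),\ \frac{d(f(p),p)}{1-\rho}\Bigr\}.$$

Put $u_n=U_{\alpha_n}x_n$. The sequences $\{f(x_n)\}$, $\{Sx_n\}$, $\{Ux_n\}$ and $\{u_n\}$ are bounded, and (3.3) gives

$$d(u_n,Ux_n)\to0,\qquad d(x_{n+1},Wx_n)\to0. \tag{3.11}$$

By (3.6), there is a constant $M$ such that

$$\mu(1-\mu)d^2(Sx_n,u_n)\le d^2(x_n,p)-d^2(x_{n+1},p)+M\alpha_n.$$

Fix a Banach limit. Shift invariance gives $\operatorname{LIM}d^2(Sx_n,u_n)=0$. Since $s\le\varepsilon+s^2/\varepsilon$ for all $s\ge0$ and $\varepsilon>0$, we also have $\operatorname{LIM}d(Sx_n,u_n)=0$. Now

$$e_n:=d(x_{n+1},Ux_n)\le\mu\,d(Sx_n,u_n)+d(u_n,Ux_n),$$

so $\operatorname{LIM}e_n=0$.

For $k\ge0$, put $b_k=\operatorname{LIM}_n d(x_n,x_{n+k})$. Let $k\ge1$ and apply (3.7) with $x=x_n$ and $y=x_{n+k}$. Replacing $Ux_n$ by $x_{n+1}$ and $Ux_{n+k}$ by $x_{n+k+1}$ changes each distance by at most $e_n+e_{n+k}$. Taking the Banach limit, we get

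$$(2-\lambda)b_k\le(1-\lambda)(b_{k+1}+b_{k-1})+\lambda b_k.$$

As $\lambda<1$, this says $b_{k+1}-b_k\ge b_k-b_{k-1}$. Since $b_0=0$, it follows that $b_k\ge kb_1$. But $\{b_k\}$ is bounded, so $b_1=0$.

Thus every Banach limit of $s_n=d(x_n,x_{n+1})$ is zero. Since $W$ is nonexpansive,

$$s_{n+1}\le s_n+d(x_{n+1},Wx_n)+d(x_{n+2},Wx_{n+1}).$$

By (3.11) and Lemma 2.3, $s_n\to0$. Using (3.11) once more, we obtain $d(x_n,Wx_n)\to0$.

Lemma 2.2 now gives $\limsup_n\Theta(x_n)\le0$. Put $\gamma_n=2\kappa(1-\rho)\alpha_n$. Then $\gamma_n\le1$ for large $n$, and $\sum\gamma_n=\infty$. By (3.6),

$$d^2(x_{n+1},p)\le(1-\gamma_n)d^2(x_n,p)+\gamma_n\,\frac{\Theta(x_n)+\alpha_nd^2(f(x_n),x_n)}{2(1-\rho)}.$$

Lemma 2.4 yields $x_n\to p$. If $f\equiv o$, then $p=P_\Gamma o$. □

**Remark 3.8** (a) In a Hilbert space, (3.4) reads $\langle(I-f)p,y-p\rangle\ge0$ for all $y\in\Gamma$. Make the substitutions of Reason 1 and take $\lambda=r/(2\alpha)$. The parameter $(1-\lambda)t$ then runs over the interval $(0,1-\frac r{2\alpha})$ used in [1], so Theorem 3.3 contains [1, Theorem 3.3]. If $\beta_n\to0$, then $\alpha_n=\beta_n/(1-\lambda)$ lies in $[0,1]$ from some index on. Hence Theorem 3.7 contains [1, Theorem 3.5], without the ratio condition.

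(b) As in Halpern's work [7], both conditions in (3.10) are necessary for convergence on all data, as soon as $X$ has two points. Identify a geodesic segment with $C=[0,\ell]$, and take $F=0$ and $R=I$. If $S=I$, $f\equiv0$ and $x_0=\ell$, then $x_{n+1}=(1-\kappa\alpha_n)x_n$. Convergence to $p=0$ forces $\sum\alpha_n=\infty$. If $S\equiv0$ and $f\equiv\ell$, then $x_{n+1}\ge\kappa\ell\alpha_n$. Convergence to $p=0$ forces $\alpha_n\to0$.

It remains to show that the class of spaces cannot be enlarged within the complete Busemann spaces. Problem (1.2) makes sense in any such space. So does (1.7), if $T_\lambda w_n$ is read as any solution of (1.5) with $x=w_n$.

For a geodesic $\gamma:[0,\ell]\to X$ parametrized by arc length and $a\in X$, put $h_a(t)=\frac12d^2(a,\gamma(t))$. This function is convex. For $s<t$, its one-sided derivatives satisfy

$$h_a'(s+)=\frac{D_{\gamma(s)}(a;\gamma(t))}{t-s},\qquad h_a'(t-)=-\frac{D_{\gamma(t)}(a;\gamma(s))}{t-s}. \tag{3.12}$$

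**Proposition 3.9** *Let $X$ be a Busemann space and let $\lambda,\mu\in(0,1)$. Suppose that a geodesic $\gamma:[0,\ell]\to X$ and points $a,b\in X$ satisfy*

$$d(a,b)<\ell,\qquad h_a'(0+)>h_b'(\ell-).$$

*Take $C=\gamma([0,\ell])$, $S=I$ and $f\equiv o=\gamma(\ell)$. Then there are a bifunction $F$ satisfying* (H1)-(H4)*, a nonexpansive $R:C\to X$ and a number $\eta>0$ such that:*

(i) *$o\in EP$, and $EP$ is not convex;*

(ii) *the subproblems in* (1.7) *are solvable, but if $x_0=\gamma(0)$ and $\alpha_n\le\eta$ for all $n$, then every sequence satisfying* (1.7) *stays a fixed positive distance away from $o$.*

*Proof* Put $c=h_b'(\ell-)$ and $s_0=\frac12(\ell-d(a,b))\in(0,\ell)$. Define

$$F(\gamma(s),\gamma(t))=c(s-t).$$

This bifunction satisfies (H1)-(H4). Let $R\gamma(s)=a$ for $s\le s_0$, and let $R\gamma(s)$ run along the geodesic from $a$ to $b$ at constant speed for $s_0\le s\le\ell$. Since $d(a,b)\le\ell-s_0$, the mapping $R$ is nonexpansive.

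(i) We have $\gamma(s)\in EP$ exactly when $s$ minimizes $t\mapsto h_{R\gamma(s)}(t)-ct$ on $[0,\ell]$. By convexity, $h_a(t)-ct$ is strictly increasing and $h_b(t)-ct$ is nonincreasing. So $\gamma(0)$ and $\gamma(\ell)$ lie in $EP$, while $\gamma(s_0)$ does not.

(ii) The subproblems are minimizations of continuous functions on $[0,\ell]$, so they are solvable. For $s\in[0,\ell]$, put

$$w(s)=\lambda a\oplus(1-\lambda)\gamma(s),\qquad k_s(t)=h_{w(s)}(t)-\lambda ct.$$

The solutions of (1.5) with $x=w(s)$ are the points $\gamma(t)$ for which $t$ minimizes the convex function $k_s$. By (3.12) and Lemma 2.5(iii), the one-sided derivatives of $k_s$ at $s$ are

$$\lambda\bigl(h_a'(s\pm)-c\bigr)>0.$$

Hence $k_0$ is minimized only at $0$, and for $s>0$ every minimizer of $k_s$ is smaller than $s$. In particular, for $s\le s_0$ all minimizers are smaller than $s_0$.

There is $\eta\in(0,1)$ such that the last statement remains true for $s\le s_0+\eta\ell$. Otherwise there would be $s_j\le s_0+1/j$ and minimizers $t_j\ge s_0$ of $k_{s_j}$. Since $k_s(t)$ is jointly continuous, a convergent subsequence would give a minimizer $t\ge s_0$ of some $k_s$ with $s\le s_0$.

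Now let $x_n\in\gamma([0,s_0])$ and $\alpha_n\le\eta$. Then $Rx_n=a$, and $\alpha_no\oplus(1-\alpha_n)x_n=\gamma(s)$ with $s\le s_0+\eta\ell$. Thus $w_n=w(s)$, and every choice of $T_\lambda w_n$ lies in $\gamma([0,s_0])$. So does $x_{n+1}$. By induction, $d(x_n,o)\ge\ell-s_0$ for all $n$. □

The proof of the last theorem passes through a symmetry of the first variation, which Ohta and Pálfia [28] call commutativity. For related ways of recognizing CAT(0) geometry or nonexpansive projections among Busemann spaces, see [29, 30].

**Theorem 3.10** *Let $X$ be a complete Busemann space and fix $\lambda,\mu\in(0,1)$. Let $C$ range over the nonempty closed convex subsets of $X$, let $S:C\to C$ and $R:C\to X$ range over nonexpansive mappings, and let $F$ range over bifunctions satisfying* (H1)-(H4)*. The following are equivalent.*

(a) *$X$ is a Hadamard space.*

(b) *Whenever $\Gamma\neq\emptyset$, $o\in X$ and $\{\alpha_n\}\subset[0,1]$ satisfies* (3.10)*, every sequence generated by* (1.7) *with $f\equiv o$ converges to a solution of* (1.1)*.*

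(c) *The solution set $EP$ of* (1.2) *is always convex.*

*Proof* Theorem 3.7 and Proposition 3.2(i) show that (a) implies (b) and (c).

Assume (b) or (c). In the situation of Proposition 3.9, the only solution of (1.1) is $o$, and $\alpha_n=\eta/(n+1)$ satisfies (3.10). That situation therefore contradicts both (b) and (c). Hence, for every geodesic $\gamma:[0,\ell]\to X$ and all $a,b\in X$,

$$d(a,b)<\ell\quad\Longrightarrow\quad h_a'(0+)\le h_b'(\ell-). \tag{3.13}$$

We first deduce that

$$D_x(a;y)=D_x(y;a),\quad\forall x,y,a\in X. \tag{3.14}$$

By symmetry it suffices to prove "$\le$". Both sides vanish if $y=x$, so let $\ell=d(x,y)>0$. Let $\gamma$ be the geodesic from $x$ to $y$, and put $m=\gamma(\ell/2)$ and $a_\varepsilon=(1-\varepsilon)x\oplus\varepsilon a$. For small $\varepsilon$ we have $d(a_\varepsilon,m)<\ell$.

For $d(a_\varepsilon,m)<t\le\ell$, apply (3.13) to $\gamma|_{[0,t]}$ and the points $a_\varepsilon$ and $m$. Since $h_m(s)=\frac12(s-\ell/2)^2$, Lemma 2.5(iii) and (3.12) give

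$$\frac{\varepsilon}{\ell}D_x(a;y)=h'_{a_\varepsilon}(0+)\le t-\frac\ell2.$$

Letting $t\downarrow d(a_\varepsilon,m)$, we get

$$\frac1\ell D_x(a;y)\le\frac{d(m,a_\varepsilon)-d(m,x)}{\varepsilon}.$$

As $\varepsilon\downarrow0$, the right side tends to $\frac2\ell D_x(m;a)$. By Lemma 2.5(iii), this equals $\frac1\ell D_x(y;a)$. So (3.14) holds.

Next, for arbitrary $x,y,a$, put $x^\varepsilon=(1-\varepsilon)x\oplus\varepsilon a$ and $y^\varepsilon=(1-\varepsilon)y\oplus\varepsilon a$. By Lemma 2.5(i) and (3.14),

$$\begin{aligned}\tfrac12d^2(y^\varepsilon,x^\varepsilon)-\tfrac12d^2(y^\varepsilon,x)&\ge\varepsilon D_x(y^\varepsilon;a)=\varepsilon D_x(a;y^\varepsilon),\\ \tfrac12d^2(x,y^\varepsilon)-\tfrac12d^2(x,y)&\ge\varepsilon D_y(x;a)=\varepsilon D_y(a;x).\end{aligned}$$

By (2.1), $d(x^\varepsilon,y^\varepsilon)\le(1-\varepsilon)d(x,y)$. Adding the two inequalities and dividing by $\varepsilon$, we obtain

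$$D_x(a;y^\varepsilon)+D_y(a;x)\le-\Bigl(1-\frac\varepsilon2\Bigr)d^2(x,y).$$

Lemma 2.5(ii) allows us to let $\varepsilon\downarrow0$:

$$D_x(a;y)+D_y(a;x)\le-d^2(x,y).$$

Finally, take $x=\gamma(s)$ and $y=\gamma(t)$ on any geodesic, with $s<t$. By (3.12), the last inequality becomes

$$h_a'(s+)-s\le h_a'(t-)-t.$$

Thus the derivative of the Lipschitz function $h_a(t)-t^2/2$ is nondecreasing on the set where it exists, so this function is convex. That is inequality (2.2). Since $X$ is complete, (a) follows. □

**Remark 3.11** (a) A Banach space satisfying (2.2) is a Hilbert space. Hence statement (b) of Theorem 3.10 fails in every other Banach space, including those of dimension two. This concerns the metric formulation (1.2) and (1.7). It says nothing about Banach space algorithms based on Bregman distances or sunny retractions.

(b) The curvature bound $0$ cannot be replaced by a positive one, even for spaces of small diameter. The proof of Proposition 3.9 uses only the convexity of $d^2(a,\cdot)$, the continuous dependence of geodesics on their endpoints, and Lemma 2.5(iii). All three hold in a closed cap of radius less than $\pi/4$ on the unit sphere, where $D_x(a;y)=-\langle\exp_x^{-1}a,\exp_x^{-1}y\rangle$.

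Center the cap on the equator at longitude $0$, and let $\gamma$ follow the equator from longitude $0$ to $\ell$. Let $a$ and $b$ have latitude $\phi>0$ and longitudes $-\varepsilon$ and $\ell$. Choose $\ell$ and $\phi$ small, and then $\varepsilon>0$ small, so that all these points lie in the cap and $(\ell+\varepsilon)\cos\phi<\ell$. Then $d(a,b)<\ell$. Moreover,

$$\cos d(a,\gamma(t))=\cos\phi\cos(t+\varepsilon),\qquad\cos d(b,\gamma(t))=\cos\phi\cos(t-\ell),$$

so $h_a'(0+)>0=h_b'(\ell-)$. Hence the conclusion of Theorem 3.7 fails in the cap, even with $F=0$ and $S=I$.
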